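# Conditions under Which a Weak Quadrotor and a Ground Vehicle Can Recover an Object from Almost Every Viable State

Claude

*Autonomous unpublished manuscript*

## Abstract

An Unmanned Aerial Vehicle (UAV) and an Unmanned Ground Vehicle (UGV) hold the two ends of a rod. All actuators are saturated, friction is neglected, and the UAV is too weak to lift the rod from the ground. No controller can have a region of attraction larger than the viability kernel, the set of states from which the fall can be avoided forever. We give conditions under which this bound is attained up to a set of measure zero. Under these conditions, the states that can be steered to a strictly attainable pose are exactly the interior points of the kernel.

The result holds for every positive UAV torque limit in three settings:

- the planar model with a force-limited UGV and arbitrary masses, when the center of mass of the rod lies in the UAV's half;
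- the spatial model with a force-limited and sufficiently heavy UGV;
- the spatial model with an acceleration-limited UGV in any connected open workspace.

In the first two settings, the UGV force limit must exceed the thrust limit. The spatial results follow from a uniqueness theorem for Whitney's problem, which we prove for the spherical pendulum with any bounded pivot acceleration.

## 1. Introduction

A ground vehicle can carry most of the weight of a long object while a small aerial vehicle orients it. If the UAV cannot raise the object from the floor, a fall is irreversible. One then needs to know from which states the task can still be completed.

Nguyen, Catoire and Garone [1] derived the Euler–Lagrange model of such a team in the plane and proved local asymptotic stability of a cascade controller. They added a reference governor to extend the basin of attraction to initial conditions such as admissible rest states. Later work treats more general thrust-vectoring systems through control allocation and small gain arguments [2,3]. Nonlocal stabilizers are also known for pendulums on carts without a UAV [4,5]. These results do not identify the largest basin that the saturations of the team allow.

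An upper bound is the viability kernel [6], which consists of the states from which the constraints can be respected forever. For stabilizable linear systems with compact convex constraints, the interior of the kernel can be steered to an interior equilibrium [7]. A near coincidence of viable and controllable states has also been found for simple walking models [8]. For nonlinear mechanical systems the two sets can be far apart. A weakly actuated particle may be safe in a potential well next to a cliff, yet unable to climb the hill that separates it from its target.

This paper proves that the two sets agree up to measure zero for a weak UAV and a UGV, under any one of the conditions (A1)–(A3) of Section 2. Condition (A1) concerns the planar model of [1], with its full inertial coupling and its three saturations, and only restricts the mass distribution along the object. Conditions (A2) and (A3) cover the fourteen-dimensional spatial model, with a heavy force-limited UGV and an acceleration-limited UGV respectively. The UAV may turn arbitrarily slowly, so no time-scale separation is involved.

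The spatial case leads to Whitney's problem of a rod hinged on a moving carriage [9]. Existence of non-falling and periodic motions was studied in [10–13]. For the planar pendulum, [14] establishes an exponential dichotomy for an associated linear system, and [15] asserts uniqueness while deferring the detailed proof. We prove uniqueness for the spherical pendulum under arbitrary bounded forcing, for which we know of no published proof.

Several ideas are borrowed. The variational existence argument follows [11]. The use of the height of the rod as a weight is adapted from the theory of harmonic maps into a hemisphere [16]. The principle that hyperbolicity yields controllability goes back to [17]. The supervisor in Section 4 is the dual-mode construction of [18], and our contribution is to identify its domain.

Section 2 states the problem, and Section 3 describes the equilibria. Section 4 gives the control scheme, whose region of attraction is determined in Section 5. Section 6 evaluates the results for the parameters of [1]. The longer proofs are in the appendices.

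## 2. Problem Statement

### 2.1 Model

Let $d=1$ for the planar model and $d=2$ for the spatial model, and let $e$ be the upward unit vector of $\mathbb R^{d+1}$. The UGV has mass $m_s$ and horizontal position $x\in\mathbb R^d$. The object is a slender rod of length $L$, mass $m_b$ and transverse inertia $\mathcal I_b$. Its center of mass is at distance $d_G\in(0,L]$ from the UGV. Its direction is the unit vector $n=(r,z)\in\mathbb R^d\times\mathbb R$.

The UAV has mass $m_a$ and is attached at its center of mass to the other end of the rod. Both joints are passive and frictionless. As in [1], define
$$
M_t=m_s+m_b+m_a,\qquad M_a=\frac{m_bd_G}{L}+m_a,\qquad \mathcal I_0=\frac{m_bd_G^2+\mathcal I_b}{L}+m_aL .
$$
The UAV produces the thrust $u_1b$, where $b=(b_h,b_v)$ is a unit vector. The equations of motion are
$$
M_t\ddot x+M_aL\ddot r=u_3+u_1b_h, \tag{1a}
$$
$$
\mathcal I_0\ddot n+M_a(\ddot x+ge)=u_1b+\nu n, \tag{1b}
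$$
where the multiplier $\nu$ enforces $|n|=1$.

For $d=1$, the attitude satisfies $b=(\cos\beta,\sin\beta)$ and $\mathcal I_a\ddot\beta=u_2$. With $n=(\cos\alpha,\sin\alpha)$, this is the model of [1]. For $d=2$, we have $b=Oe$ with $O\in SO(3)$, $\dot O=O\hat\omega$ and $\mathcal I_a\dot\omega+\omega\times\mathcal I_a\omega=u_2$, where $\mathcal I_a$ is positive definite.

Admissible inputs are measurable and satisfy
$$
0\le u_1\le T_{max},\qquad |u_2|\le\tau_{max},\qquad |u_3|\le F_{max}, \tag{2}
$$
where all limits are positive and $F_{max}>T_{max}$, as in [1]. We call this UGV *force-limited*, and its workspace is $\mathcal W=\mathbb R^d$.

We also consider an *acceleration-limited* UGV, which models a base with a stiff servo. In that case (1a) is replaced by $\ddot x=u_3$ with $|u_3|\le a_{max}$, and $\mathcal W\subset\mathbb R^d$ is any connected open set.

### 2.2 Reduced dynamics

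Define the dimensionless parameters
$$
\varepsilon=\frac{T_{max}}{M_ag},\quad A=\frac{F_{max}}{M_tg},\quad k=\frac{M_a}{M_t},\quad \rho=\frac{kM_aL}{\mathcal I_0},\quad \mu=1-\rho .
$$
We have $0<k<1$. The Cauchy–Schwarz inequality gives $(M_aL)^2\le(m_a+m_b)\mathcal I_0L$, so $0<\rho<1$.

Eliminating $\ddot x$ and measuring time in units of $\sqrt{\mathcal I_0/(M_ag)}$, we obtain
$$
D\ddot n=\lambda n-G,\qquad D=\operatorname{diag}(\mu I_d,1). \tag{3}
$$
Here $\lambda$ is a multiplier, and $G=(G_h,G_v)$ is given by
$$
G_h=\frac{ku_3-(1-k)u_1b_h}{M_ag},\qquad G_v=1-\frac{u_1b_v}{M_ag}. \tag{4}
$$
The horizontal center of mass $X=x+kLr$ obeys $M_t\ddot X=u_3+u_1b_h$ in physical time. Hence $X$ and the UAV attitude evolve independently of $n$.

For an acceleration-limited UGV, (3) holds with $\mu=1$ and $G_h=(M_au_3-u_1b_h)/(M_ag)$.

### 2.3 Constraints and assumptions

The state $s$ collects $x$, $n$, the attitude and their velocities. The constraint set is the open set
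$$
\mathcal X=\{s:\ z>0,\ x\in\mathcal W\}.
$$
The *viability kernel* $\mathcal V$ is the set of states from which some admissible input keeps the trajectory in $\mathcal X$ for all $t\ge0$.

Throughout, the UAV is *weak*, meaning that $\varepsilon<1$. The main theorem also requires one of the following conditions.

- **(A1)** The UGV is force-limited, $d=1$, and $M_aL\le2\mathcal I_0$.
- **(A2)** The UGV is force-limited, $d\in\{1,2\}$, and $9.2\,\rho\,(\sqrt{1+A^2}+\varepsilon)<\mu^4(1-\varepsilon)$.
- **(A3)** The UGV is acceleration-limited and $d\in\{1,2\}$.

The inequality in (A1) holds for all masses whenever $d_G\ge L/2$. The inequality in (A2) holds for all sufficiently large $m_s$ when the other parameters are fixed.

## 3. Attainable Configurations of Equilibrium

At rest, the thrust must balance the component of $M_age$ orthogonal to the rod. We call a pose $(x_d,n_d)$, with $n_d=(r_d,z_d)$, *strictly attainable* if
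$$
x_d\in\mathcal W,\qquad z_d>0,\qquad |r_d|<\varepsilon .
$$
For $d=1$ this is the interval $(\alpha_{min},\alpha_{max})$ of [1].

For such a pose, choose a thrust $\bar u_1\bar b$ with $0<\bar u_1<T_{max}$ such that $M_age-\bar u_1\bar b$ is parallel to $n_d$. Set $\bar u_2=0$. Set $\bar u_3=-\bar u_1\bar b_h$ for a force-limited UGV, and $\bar u_3=0$ otherwise. Any fixed attitude with $b=\bar b$ then gives an equilibrium $s_d$, whose input $\bar u$ is interior to the admissible set.

**Lemma 1.** *There are an open neighborhood $\mathcal T\subset\mathcal X$ of $s_d$ and a smooth feedback $\kappa$, admissible on $\mathcal T$, such that $\mathcal T$ is forward invariant and $s_d$ is asymptotically stable and attracts $\mathcal T$.*

*Proof.* The $(x,n)$ subsystem is fully actuated by $u_3$ and the thrust vector. Since $\bar u_1>0$, the variation $\bar b\,\delta u_1+\bar u_1\delta b$ of the thrust vector is arbitrary. The linearized attitude dynamics are double integrators, and placing integrators in front of inputs preserves controllability. The linearization at $s_d$ is therefore controllable. Take a stabilizing linear feedback in a chart, and let $\mathcal T$ be a small open sublevel set of a quadratic Lyapunov function. ∎

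A state is *recoverable* if some admissible input keeps its trajectory in $\mathcal X$ and makes it converge to $s_d$. Let $\mathcal R\subset\mathcal V$ be the set of recoverable states. It contains the region of attraction of every controller that respects the constraints.

## 4. Control Scheme

The scheme consists of the local law $\kappa$ and a supervisor. Unlike the reference governor of [1], the supervisor acts directly on the inputs.

Fix a sampling time $t_s>0$. For each integer $H\ge0$, let $\mathcal R_H$ be the set of states from which an admissible input keeps the trajectory in $\mathcal X$ on $[0,Ht_s]$ and ends in $\mathcal T$. At each sampling instant, the supervisor finds the least $H$ such that $s\in\mathcal R_H$. If $H=0$, it hands control to $\kappa$. Otherwise it applies the first $t_s$ seconds of a corresponding input.

**Lemma 2.** *The set $\mathcal R$ is open. The scheme respects all constraints and makes $s_d$ asymptotically stable with region of attraction $\mathcal R$. The required horizon is bounded on each compact subset of $\mathcal R$.*

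*Proof.* Each $\mathcal R_H$ is open, by continuous dependence on the initial state. Lemma 1 shows that these sets increase with $H$ and have union $\mathcal R$. Hence $\mathcal R$ is open, and each of its compact subsets lies in one $\mathcal R_H$. In closed loop, the least horizon decreases by at least one at every sampling instant until the state is in $\mathcal T$. Lemma 1 then applies. ∎

## 5. Stability Properties

It remains to identify $\mathcal R$. We first reduce this to a density statement. We then prove density under (A1) by a comparison argument, and under (A2) or (A3) by a uniqueness theorem for non-falling motions.

**Lemma 3.** *If $\mathcal V\subset\overline{\mathcal R}$, then $\mathcal R=\operatorname{int}\mathcal V$ and $\mathcal V\setminus\mathcal R$ has Lebesgue measure zero.*

The proof uses accessibility and analyticity, and is given in Appendix A.

### 5.1 Planar model with arbitrary masses

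In this subsection $d=1$ and the UGV is force-limited. Let $\varphi=\pi/2-\alpha$ be the tilt from the vertical, so that $r=\sin\varphi$ and $z=\cos\varphi$. Equation (3) becomes
$$
m\ddot\varphi+\tfrac12m'\dot\varphi^2=G_vr-G_hz,\qquad m(\varphi)=\mu z^2+r^2 . \tag{5}
$$
With the thrust off, $G=(a,1)$, where the UGV chooses $a\in[-A,A]$. Define
$$
p_a(\varphi)=\frac{2(1+a^2)^{1/4}}{\sqrt{m(\varphi)}}\,\sin\frac{\arctan a-\varphi}{2}
$$
and the band
$$
\mathcal B=\{s\in\mathcal X:\ p_{-A}(\varphi)<\dot\varphi<p_A(\varphi)\}.
$$
We have $p_{-A}<p_A$ on $[-\pi/2,\pi/2]$. The band does not restrict $x,\dot x,\beta,\dot\beta$.

**Lemma 4.** *$\mathcal B\subset\mathcal R$.*

From these states the UGV can right the object by itself. The details are in Appendix B.

A viable trajectory that avoids $\mathcal B$ must stay on one side of it. The next lemma provides a coordinate in which trajectories on that side can be compared.

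**Lemma 5.** *Assume (A1). For $\varphi\in[0,\pi/2]$, let*
$$
N(\varphi)=\rho r+\mu z>0,\qquad w(\varphi)=\int_0^\varphi \frac mN .
$$
*Then (5) is equivalent to*
$$
\ddot w=h(\varphi,G)+c(\varphi)\dot w^2,\qquad h=\frac{G_vr-G_hz}{N},\qquad c=\frac{\mu(r-\rho z)}{m^2}. \tag{6}
$$
*The function $c$ is nondecreasing. If $u_3=F_{max}$, then $\partial h/\partial\varphi\ge\mu(1-\varepsilon)$ for every attitude and every admissible thrust.*

*Proof.* Differentiating $\dot w=m\dot\varphi/N$ and using (5) gives
$$
\ddot w=h+\frac{\tfrac12m'N-mN'}{m^2}\,\dot w^2 .
$$
Since $m'=2\rho rz$ and $N'=\rho z-\mu r$, the numerator equals $\mu(r-\rho z)$. This proves (6). A further differentiation gives
$$
\frac{m^3c'}{\mu}=\mu z^3+r\left[\rho(r-2\rho z)^2+(1-2\rho)^2rz+\rho\mu(1+4\rho)z^2\right]\ge0 .
$$

Next, $\partial h/\partial\varphi=(\mu G_v+\rho G_h)/N^2$ and $N\le1$. The inequality $F_{max}>T_{max}$ means that $A>k\varepsilon$. For $u_3=F_{max}$, (4) therefore gives
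$$
\mu G_v+\rho G_h\ge\mu+\rho k\varepsilon-\varepsilon\sqrt{\mu^2+\rho^2(1-k)^2}.
$$
Condition (A1) is equivalent to $\rho\le2k$, so
$$
(\mu+\rho k)^2-\mu^2-\rho^2(1-k)^2=\rho(2k-\rho)\ge0 .
$$
The square root is thus at most $\mu+\rho k$, and the claim follows. ∎

**Lemma 6.** *Under (A1), $\mathcal V\subset\overline{\mathcal R}$.*

*Proof.* Let $s\in\mathcal V\setminus\mathcal R$, and let the input $u$ generate a viable trajectory from $s$, with tilt $\varphi_1$. We show that $\mathcal B$ can be reached, within $\mathcal X$, from states arbitrarily close to $s$.

*The nominal motion.* By Lemma 4 the trajectory never meets $\mathcal B$. The model and $\mathcal B$ are symmetric under reflection in the vertical, so we may assume that $\dot\varphi_1\ge p_A(\varphi_1)$ for all $t$. Since $p_A>0$ on $[-\pi/2,0]$, there is $t_0$ such that $\varphi_1(t)\in(0,\pi/2)$ for $t\ge t_0$.

The coordinate $\xi=\int_0^{\varphi}\sqrt m$ satisfies $\ddot\xi=(G_vr-G_hz)/\sqrt m$. Along the trajectory both $\xi$ and $\ddot\xi$ are bounded, hence so is $\dot\xi$. Thus $w_1=w(\varphi_1)$ has bounded derivative on $[t_0,\infty)$.

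*The perturbed motion.* At time $t_0$, reduce $\dot\varphi$ by an amount $\eta>0$, small enough that it still exceeds $p_{-A}(\varphi)$. From then on, apply the same $u_1,u_2$ as before, together with $u_3=F_{max}$. Call the resulting tilt $\varphi_2$. We claim that this motion reaches $\mathcal B$ without falling.

Suppose that it does not. As long as it has not fallen, it satisfies $\dot\varphi_2\ge p_A(\varphi_2)$, and therefore $\varphi_2>0$. Put $\Delta=w(\varphi_1)-w(\varphi_2)$, so that $\Delta(t_0)=0$ and $\dot\Delta(t_0)>0$.

The two motions have the same attitude and thrust. They therefore have the same $G_v$, while $G_h$ is at least as large for the second. Since $h$ is nonincreasing in $G_h$, Lemma 5 gives a constant $c_0>0$ such that, whenever $\Delta\ge0$,
$$
\ddot\Delta\ge c_0\Delta+c(\varphi_2)(2\dot w_1-\dot\Delta)\dot\Delta .
$$
Consequently, for some $c_1>0$,
$$
\ddot\Delta\ge c_0\Delta-c_1\dot\Delta\qquad\text{whenever }\Delta\ge0\text{ and }0\le\dot\Delta\le1. \tag{7}
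$$
By (7), $\dot\Delta$ cannot reach zero. Thus $0<\varphi_2\le\varphi_1<\pi/2$, and the second motion never falls.

Fix $t_1>t_0$. For $t\ge t_1$, (7) gives $\ddot\Delta>0$ whenever $\dot\Delta<\min\{1,c_0\Delta(t_1)/c_1\}$. Hence $\dot\Delta$ is bounded below by a positive constant, and $\Delta\to\infty$. This is impossible because $w$ is bounded on $[0,\pi/2]$, which proves the claim.

*Return to the initial time.* Integrate the perturbed state backward from $t_0$ to $0$ with the original input $u$. For small $\eta$, this segment stays in $\mathcal X$, so its initial state lies in $\mathcal R$. That state tends to $s$ as $\eta\to0$. ∎

### 5.2 Spatial model

The preceding argument relies on the ordering of planar motions, which has no counterpart in space. We use the following theorem instead. A solution of (3) is called *upright* on an interval if $z>0$ there.

**Theorem 7.** *Let $d\in\{1,2\}$, $0<\mu\le1$ and $\Gamma\ge\gamma>0$, with*
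$$
9.2\,(1-\mu)\,\Gamma<\mu^4\gamma . \tag{8}
$$
*Let $G$ be measurable, with $|G|\le\Gamma$ and $G_v\ge\gamma$. Then the following hold for (3).*

1. *For each $n(0)$ with $z(0)>0$, exactly one initial velocity gives a solution that is upright on $[0,\infty)$.*
2. *Any two solutions upright on $[0,\infty)$ converge to each other, together with their velocities.*
3. *If forcings $G^j$ satisfy the same bounds and converge weak-\* to $G$, then for fixed $n(0)$ the initial velocities in part 1 converge.*
4. *If $G$ is defined on $\mathbb R$, exactly one solution is upright on $\mathbb R$.*

The proof is in Appendix C. For $\mu=1$, condition (8) holds automatically. Taking also $G_v=1$ gives uniqueness in Whitney's problem for every bounded horizontal acceleration of the pivot. If the acceleration is periodic, the unique solution in part 4 is periodic.

**Lemma 8.** *Under (A2) or (A3), $\mathcal V\subset\overline{\mathcal R}$.*

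*Proof.* Every admissible input gives $G_v\ge1-\varepsilon$. Under (A2) it also gives $|G|\le\sqrt{1+A^2}+\varepsilon$, so (8) holds. Under (A3), $G$ is uniformly bounded and $\mu=1$. Theorem 7 applies in both cases.

Let $s\in\mathcal V$, with viable input $u$. For each integer $j\ge2$, we construct a maneuver that imitates $u$ on $[0,j]$ and then parks both vehicles, ignoring the object.

*The UAV.* It uses $u_1,u_2$ on $[0,j]$. It then switches off its thrust and applies a torque opposite to its angular momentum until it stops. Finally, it turns slowly to the attitude of $s_d$.

*The UGV under (A2).* Keep the initial values of $X$ and $\dot X$, and use $u_3$ on $[0,j]$. Afterwards $X$ is a double integrator with bounded input. Steer it to rest at $x_d+kLr_d$.

*The UGV under (A3).* To stay in $\mathcal W$, the UGV brakes along its own viable path. It follows $x^j(t)=x(\sigma(t))$, where $\sigma(t)=(1-1/j)t$ on $[0,j]$. Choose $\sigma_0>0$ such that $|\dot x(\sigma)|\le a_{max}(\sigma+\sigma_0)$ for all $\sigma\ge0$. After time $j$, impose $\dot\sigma=\sqrt{P(\sigma)}$, where
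$$
1-P(\sigma)=\left(1-(1-1/j)^2\right)\left(\frac{\sigma+\sigma_0}{j-1+\sigma_0}\right)^2 .
$$
Then
$$
|\ddot x^j|=\left|P\,\ddot x(\sigma)+\tfrac12P'\,\dot x(\sigma)\right|\le Pa_{max}+(1-P)a_{max}=a_{max}.
$$
The function $P$ has a simple zero, so the UGV stops in finite time at a point of $\mathcal W$. It then travels to $x_d$ along a polygonal path in $\mathcal W$, stopping at each vertex.

*The object.* Once both vehicles are parked, apply $\bar u$ forever. Let $G^j$ be the forcing generated by the whole maneuver. Then $G^j\to G$ weak-\*. Under (A2), the two agree on $[0,j]$. Under (A3), the thrusts agree on $[0,j]$, and $\dot x^j\to\dot x$ locally uniformly with uniformly bounded derivatives.

Keep $n(0)$, and give the object the initial velocity that Theorem 7(1) assigns to $G^j$. Together with the initial data of the maneuver, this defines a state $s_j$. By Theorem 7(3), $s_j\to s$.

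The trajectory from $s_j$ stays in $\mathcal X$. Its forcing is eventually a constant for which $n\equiv n_d$ is an upright solution. By Theorem 7(2), the trajectory converges to $s_d$. Hence $s_j\in\mathcal R$. ∎

### 5.3 The largest region of attraction

Combining the preceding lemmas gives the main result.

**Theorem 9.** *Consider the frictionless model of Section 2. Assume that $T_{max}<M_ag$ and that one of (A1)–(A3) holds, with $F_{max}>T_{max}$ if the UGV is force-limited. Then, for every $\tau_{max}>0$ and every strictly attainable pose,*
$$
\mathcal R=\operatorname{int}\mathcal V,\qquad \mathcal V\subset\overline{\mathcal R},\qquad \operatorname{meas}(\mathcal V\setminus\mathcal R)=0 .
$$
*In particular, $\mathcal R$ does not depend on the desired pose. The scheme of Section 4 respects all constraints and asymptotically stabilizes $s_d$ with region of attraction $\operatorname{int}\mathcal V$. No controller that respects the constraints has a larger one.*

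*Proof.* Lemmas 6 and 8 give $\mathcal V\subset\overline{\mathcal R}$. Lemma 3 gives the other two relations, and Lemma 2 gives the closed-loop statement. Maximality follows from the definition of $\mathcal R$. ∎

## 6. Example

Consider the weak-UAV parameters of [1], without its viscous friction:

- $m_a=0.1$ kg, $m_b=0.03$ kg and $m_s=1$ kg;
- $L=1.25$ m, $d_G=0.625$ m and $\mathcal I_b=2$ kg·m²;
- $T_{max}=0.85$ N, $F_{max}=20$ N and $g=9.81$ m/s².

They give $\varepsilon\approx0.753$, $A\approx1.80$, $k\approx0.102$ and $\rho\approx0.0084$. Condition (A1) holds because $d_G=L/2$. The inequality in (A2) reads $0.219<0.238$, so the spatial model is covered as well.

The strictly attainable poses have tilt below $\arcsin\varepsilon\approx48.9^\circ$. In the plane, Lemma 4 shows that an object with $\dot\varphi=0$ is recoverable from every tilt below $\arctan A\approx61.0^\circ$, whatever the attitude and spin of the UAV.

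For a favorably oriented UAV, the planar limit can be found exactly. With $y=\tan\varphi$, the minimum of $G_vy-G_h$ over inputs and attitudes is
$$
y-A-\varepsilon\sqrt{(1-k)^2+y^2}.
$$
This function is strictly increasing and has a single zero $y^*$.

If $0\le\tan\varphi(0)<y^*$ and $\dot\varphi(0)=0$, a fraction of the minimizing inputs holds the tilt constant. Reducing this fraction to zero gives a curve of equilibria of (5) ending at the vertical. It can be followed as in Appendix B, so the state is recoverable.

If $\tan\varphi(0)\ge y^*$ and $\dot\varphi(0)=0$, let $\xi^*$ be the value of $\xi$ corresponding to $y^*$. Every input gives $\ddot\xi\ge-C\max\{\xi^*-\xi,0\}$ for a constant $C$. By Gronwall's inequality the tilt never decreases, and recovery is impossible.

The exact limit is therefore $\arctan y^*\approx82.4^\circ$. At this tilt, saturated constant inputs hold the object up forever. Thus $\mathcal V\setminus\mathcal R$ is nonempty, and the interior in Theorem 9 cannot be omitted.

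## 7. Conclusions

For a weak UAV and a UGV satisfying one of (A1)–(A3), almost every state from which the fall can be avoided can also be steered to any strictly attainable pose. The largest region of attraction is exactly the interior of the viability kernel.

We have not settled the case of a UAV that can lift the object, nor that of a force-limited UGV outside (A1) and (A2). Friction, wheel lift-off and collisions of the object with obstacles are not modeled. The kernel is not obtained in closed form, and the supervisor must solve a nonconvex feasibility problem whose computational cost we do not bound.

## Appendix A. Proof of Lemma 3

Let $J$ be the dimension of the state space. We use Krener's theorem in the following form [19], [20, Chapter 4]. Suppose that the Lie algebra generated by the admissible constant-input vector fields has rank $J$ at $s$. Then there are $J$ constant admissible inputs and positive durations $\mathbf t=(t_1,\dots,t_J)$, of arbitrarily small sum, such that the concatenated flow $\Phi_{\mathbf t}$ satisfies
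$$
\det\partial_{\mathbf t}\Phi_{\mathbf t}(s)\ne0. \tag{9}
$$

**Rank condition.** The system is affine in the inputs, and the input set has nonempty interior. The Lie algebra therefore contains the drift $f_0$ and all input vector fields. Each input field acts only on the velocities and depends only on the configuration.

Let $Z$ be the thrust field, which depends linearly on $b$, and let $Y$ be a torque field. In $f_0$ the attitude is decoupled from $(x,n)$. Hence $[Z,[f_0,Y]]$ is, up to sign, the field $Z$ with $b$ replaced by its derivative along the rotation defined by $Y$. These derivatives and $b$ span $\mathbb R^{d+1}$.

The input fields and these brackets thus span all velocity directions. Their brackets with $f_0$ project onto all configuration directions. The rank is therefore $J$ everywhere.

**A consequence of (9).** Suppose that (9) holds at $s$, that the corresponding trajectory stays in $\mathcal X$, and that $\Phi_{\mathbf t}(s)\in\overline{\mathcal R}$. By the inverse function theorem, slightly different durations steer $s$ into $\mathcal R$ within $\mathcal X$. Hence $s\in\mathcal R$.

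**The interior.** Let $s\in\operatorname{int}\mathcal V$. For small durations, $\Phi_{\mathbf t}(s)\in\mathcal V\subset\overline{\mathcal R}$, so $s\in\mathcal R$. Conversely, $\mathcal R$ is an open subset of $\mathcal V$.

**The measure.** It suffices to show that the Borel set $E=(\overline{\mathcal R}\cap\mathcal X)\setminus\mathcal R$ is null. Suppose that it is not. Then it contains a compact set $K$ of positive measure, lying in a coordinate ball $U$ with $\overline U\subset\mathcal X$.

Choose inputs and small durations satisfying (9) at one point of $U$. The determinant is analytic in $s$, so (9) holds almost everywhere in $U$.

As the total duration tends to zero, $\Phi_{\mathbf t}$ tends to the identity in $C^1(\overline U)$, uniformly over admissible inputs. Thus $\Phi_{\mathbf t}(K)$ lies in an arbitrarily small neighborhood of $K$, and its measure tends to that of $K$. For small durations, $K\cap\Phi_{\mathbf t}^{-1}(K)$ therefore has positive measure.

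This intersection contains a point $s$ satisfying (9). The consequence above gives $s\in\mathcal R$, contradicting $s\in E$. ∎

## Appendix B. Proof of Lemma 4

We use first-order local controllability [20, Section 3.7]. Suppose that the linearization at an equilibrium is controllable through an unsaturated input. Then all sufficiently close states can be steered to the equilibrium, and reached from it, in unit time and within a prescribed neighborhood. By compactness, the system can travel along any continuous arc of such equilibria.

**Righting the object.** Let $s\in\mathcal B$ and switch off the thrust. By the intermediate value theorem, $\dot\varphi=p_a(\varphi)$ for some $a\in(-A,A)$. Hold $a$ constant. Equation (5) then conserves
$$
\tfrac12m\dot\varphi^2+\sqrt{1+a^2}\,\cos(\varphi-\arctan a),
$$
and $\dot\varphi=p_a(\varphi)$ is its stable separatrix. Hence $\varphi$ tends monotonically to $\arctan a$, and $\dot\varphi\to0$.

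The equilibria $(\arctan a,0)$ of (5), for $|a|<A$, have controllable linearizations. The UGV can therefore reach $\varphi=\dot\varphi=0$ in finite time without a fall.

**Parking the vehicles.** Consider a rest equilibrium with $z>0$ and any constant admissible thrust vector. In the coordinates $(X,\varphi)$, the linearization with input $u_3$ has the form
$$
\delta\ddot X=a_1\,\delta u_3,\qquad \delta\ddot\varphi=a_2\,\delta\varphi-a_3\,\delta u_3,\qquad a_1,a_2,a_3>0. \tag{10}
$$
Its two blocks are controllable and have disjoint spectra, so (10) is controllable.

The dynamics are unchanged when an affine function of time is added to $X$. With zero thrust, the UGV can therefore transfer $(X,\dot X,\varphi,\dot\varphi)$ in unit time from $(X_0,V_0,0,0)$ to $(X_0+V_0+\eta_1,V_0+\eta_2,0,0)$. The pair $(\eta_1,\eta_2)$ ranges over a neighborhood of zero that does not depend on $(X_0,V_0)$.

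Finitely many such steps bring the UGV to rest at $x_d$ with the object vertical. It waits there while the UAV comes to rest at the attitude of $s_d$.

**Tilting the object.** Keep this attitude. For $\vartheta\in[0,1]$, the inputs $u_1=\vartheta\bar u_1$ and $u_3=\vartheta\bar u_3$ define an arc of equilibria with $x=x_d$ and $z>0$, ending at $s_d$. Along it $|u_3|<F_{max}$, and (10) applies. The system can thus be steered to $s_d$. ∎

## Appendix C. Proof of Theorem 7

**Step 1: a priori bounds.** Put $v=|D^{1/2}\dot n|$ and $\Gamma_1=\Gamma/\sqrt\mu$. Multiplying (3) by $\dot n$ gives $|\dot v|\le\Gamma_1$, so solutions exist for all time. From $n\cdot\ddot n=-|\dot n|^2$ we obtain
$$
\lambda=\frac{n\cdot D^{-1}G-|\dot n|^2}{n\cdot D^{-1}n},\qquad -\Gamma_1-\frac{v^2}{\mu}\le\lambda\le\Gamma_1-\mu v^2. \tag{11}
$$
The vertical component of (3) is
$$
\ddot z=\lambda z-G_v. \tag{12}
$$
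Near any time at which $z=0$, the function $z$ is strictly concave. A solution with $z\ge0$ on an interval is therefore upright on the interior of that interval.

Suppose that a solution is upright on $[t_0,t_0+\ell]$, where $\ell=2/\sqrt{\Gamma_1}$. Let $\chi(t)=\sin(\pi(t-t_0)/\ell)$. By (12) and integration by parts,
$$
\int(\dot\chi^2+\lambda\chi^2)\ge\int\Big(\dot\chi^2+\frac{\ddot z}{z}\chi^2\Big)=\int\Big(\dot\chi-\frac{\dot z}{z}\chi\Big)^2\ge0 .
$$
Write $\langle\cdot\rangle$ for the average over this interval with weight $\chi^2$. By (11), $\mu\langle v^2\rangle\le\Gamma_1+\pi^2/\ell^2$. Since the weight is symmetric, $\langle v\rangle\ge v(t_0)-\Gamma_1\ell/2$. It follows that
$$
v(t_0)^2\le\left(1+\sqrt{1+\pi^2/4}\right)^2\frac{\Gamma_1}{\mu}<\frac{8.2\,\Gamma_1}{\mu}. \tag{13}
$$
By (11) and (13), every solution upright on $[0,\infty)$ satisfies
$$
|\lambda|\le\Lambda:=9.2\,\Gamma/\mu^3 .
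$$

Set $z_*=\gamma/(2\Lambda)$. Wherever $z\le z_*$, (12) gives $\ddot z\le-\gamma/2$. If also $\dot z\le0$ at such a time, the object falls. Hence
$$
z(t)\ge\min\{z(0),z_*\}\qquad\text{for all }t\ge0. \tag{14}
$$
For a solution upright on $\mathbb R$, the same argument in both time directions gives $z>z_*$.

**Step 2: existence.** Minimize
$$
\int_0^T\left(\tfrac12\dot n\cdot D\dot n-G\cdot n\right)dt
$$
over $H^1$ curves on the whole sphere that join the given $n(0)$ to $e$. The direct method gives a minimizer, which solves (3).

Replacing $z$ by $|z|$ preserves the kinetic term. Since $G_v>0$, it strictly lowers the action if $z<0$ anywhere. The minimizer thus has $z\ge0$, and it is upright by Step 1.

For $T\ge\ell$, its initial velocity is bounded by (13). Along a subsequence $T\to\infty$, the minimizers converge locally to a solution with $z\ge0$ on $[0,\infty)$, which is again upright. Using the intervals $[-T,T]$, with both endpoints equal to $e$, gives an upright solution on $\mathbb R$.

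**Step 3: convergence and uniqueness.** Let $n_1,n_2$ be upright on $[0,\infty)$, with multipliers $\lambda_1,\lambda_2$. Define
$$
\delta=n_1-n_2,\qquad \bar\lambda=\frac{\lambda_1+\lambda_2}{2},\qquad \psi=\frac12\Big(\frac{\dot z_1}{z_1}+\frac{\dot z_2}{z_2}\Big).
$$
Since $n_1,n_2$ are unit vectors, $\delta\cdot n_1=-\delta\cdot n_2=|\delta|^2/2$. Subtracting the two equations (3) gives
$$
\delta\cdot D\ddot\delta=\bar\lambda|\delta|^2 .
$$
By convexity of the square, (12) and $z_i\le1$,
$$
\dot\psi+\psi^2\le\frac12\Big(\frac{\ddot z_1}{z_1}+\frac{\ddot z_2}{z_2}\Big)\le\bar\lambda-\gamma .
$$
Consider $Q=\delta\cdot D\dot\delta-\mu\psi|\delta|^2$. Using $D\ge\mu I$, we find
$$
\begin{aligned}
\dot Q&\ge\mu|\dot\delta-\psi\delta|^2+\left(\bar\lambda-\mu(\dot\psi+\psi^2)\right)|\delta|^2\\
&\ge\mu|\dot\delta-\psi\delta|^2+\left(\mu\gamma-(1-\mu)\Lambda\right)|\delta|^2 .
\end{aligned} \tag{15}
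$$
The last coefficient is positive by (8).

By (13) and (14), both $\psi$ and $Q$ are bounded. Integrating (15) shows that $\delta$ and $\dot\delta$ are square integrable. Their derivatives are bounded, so both tend to zero. This proves part 2 and shows that $Q(t)\to0$.

If $n_1(0)=n_2(0)$, then $Q(0)=0$. As $Q$ is nondecreasing and tends to zero, it vanishes identically, and (15) gives $\delta\equiv0$. This proves part 1. For two solutions upright on $\mathbb R$, the same reasoning gives $Q\to0$ at both ends, and again $\delta\equiv0$. This proves part 4.

**Step 4: continuity.** Let $n^j$ be the upright solution for $G^j$ with the given $n(0)$. By (13), every subsequence has a further subsequence along which $\dot n^j(0)$ converges.

After substituting (11), equation (3) is affine in $G$. Weak-\* convergence of the bounded forcings therefore implies locally uniform convergence of these solutions and their velocities to a solution for $G$. The limit has $z\ge0$, so it is upright by Step 1, and part 1 identifies its initial velocity. The whole sequence $\dot n^j(0)$ thus converges to that velocity, which proves part 3. ∎
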